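# Safe Policy Iteration Terminates Without a Unique Optimal Policy, but Ties Can Cost Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Unique-parameter Safe Policy Iteration (USPI) moves the current policy toward a greedy one, with the step that maximizes a lower bound on the improvement. Metelli et al. (2021) proved that it stops after finitely many iterations if every state is visited and the optimal policy is unique. We remove the uniqueness assumption for the same algorithm, asking only that ties be broken consistently, for instance in a fixed order. We also obtain an iteration bound that is independent of the rewards and of every optimality gap. When the optimal policy is unique, the dependence on the inverse gap drops from linear to logarithmic. Our bound is exponential in the number of tied actions, and we prove that this is unavoidable. With $n$ states, two actions, discount factor $1/2$ and uniform initial distribution, the worst-case number of iterations lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. The lower bound holds on an instance with a single suboptimal action, whose gap is constant.

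**Keywords:** Markov Decision Process, Safe Policy Iteration, Conservative Policy Iteration, Policy Chattering, Finite Convergence

## 1. Introduction

Policy Iteration (PI, Howard, 1960) solves a Markov Decision Process (MDP) by repeatedly replacing the current policy with a greedy one. When values are only estimated, such a jump can reduce performance. Conservative Policy Iteration (CPI, Kakade and Langford, 2002) therefore mixes the greedy policy into the current one with a small coefficient. Safe Policy Iteration (Pirotta et al., 2013; Metelli et al., 2021) derives the coefficient from a sharper improvement bound, which permits longer steps as the current policy approaches its target.

The main theoretical result of Metelli et al. (2021, Theorem 11) is that the single-coefficient version, USPI, reaches an exactly optimal policy in finitely many iterations, whereas CPI converges only asymptotically. The theorem assumes that the optimal policy is unique, and its authors explain why. With several optimal policies, the greedy target might keep switching among them. The current policy would then stay far from its target, the steps would stay short, and the suboptimal actions would never disappear. They leave open whether this can happen.

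Related work does not settle the question. Linear convergence of the *values* under greedy mixing is known (Scherrer, 2014; Bhandari and Russo, 2021), and Eshwar et al. (2026) extend safe updates to function approximation. Values, however, do not show which optimal action is selected. Gap-free iteration bounds are known for PI (Ye, 2011; Hansen et al., 2013), for a policy mirror descent method (Ju and Lan, 2024), and for dual-averaged PI (Nanda and Chen, 2026). These arguments eliminate suboptimal actions, while here we must also eliminate optimal ones. Liu et al. (2025) prove finite termination of projected policy gradient, and Li and Wei (2026) prove convergence of the policies of mirror descent in the presence of ties. Neither method mixes toward a greedy target.

On the negative side, PI can take exponentially many iterations (Fearnley, 2010; Hollanders et al., 2012; Zhong and Ye, 2026), although by Ye's bound this cannot happen at a fixed discount factor. Fictitious play, another scheme that averages best responses, can be very slow in potential games (Panageas et al., 2023; Anagnostides et al., 2026).

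This paper makes three contributions.

1. We show that greedy targets cannot chatter forever. For any mixing coefficients with divergent sum, a consistently chosen greedy target is eventually constant (Section 3).
2. We prove that USPI terminates without the uniqueness assumption. One explicit inequality gives both a gap-free bound and a bound logarithmic in the inverse gap (Section 4).
3. We construct MDPs on which USPI takes exponentially many iterations at discount factor $1/2$. Thus uniqueness can be dropped from the finite convergence theorem, but not from a polynomial iteration bound (Section 5).

Section 2 fixes the notation, Section 6 discusses what remains open, and Appendix A contains one deferred proof.

## 2. Preliminaries

**Markov Decision Processes.** We consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma,\mu)$ with $n=|\mathcal S|$ states, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. We write $H=1/(1-\gamma)$. A stationary policy $\pi$ has transition matrix $P^\pi$, value functions $V^\pi$ and $Q^\pi$, return $J^\pi=\mu^\top V^\pi$, and state distribution $(d^\pi)^\top=(1-\gamma)\mu^\top(I-\gamma P^\pi)^{-1}$. Stars denote optimal quantities. The *gap* of a state-action pair is $G(s,a)=V^*(s)-Q^*(s,a)$.

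With $a_\pi^{\pi'}(s)=\sum_a(\pi'(a|s)-\pi(a|s))Q^\pi(s,a)$, the performance difference identity (Kakade and Langford, 2002) reads
$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}a_\pi^{\pi'}.\tag{1}$$

We keep the first assumption of Metelli et al. (2021). It holds whenever $\mu$ has full support.

**Assumption 1.** *There is $\Delta_d>0$ such that $d^\pi(s)\ge\Delta_d$ for all $\pi$ and $s$.*

**Notation.** For a vector $v$, let $\mathrm{sp}(v)=\max v-\min v$. For policies, let $\|\pi'-\pi\|_\infty=\max_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1$. Given $c:\mathcal S\times\mathcal A\to\mathbb R$, we write $V_c^\pi$ and $Q_c^\pi$ for the value functions with reward $c$ in place of $\mathcal R$. They are linear in $c$ and bounded by $H\|c\|_\infty$. Logarithms are natural.

**Safe Policy Iteration.** A *run* is a sequence
$$\pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\sigma_k,\qquad \alpha_k\in(0,1],\tag{2}$$
where the *target* $\sigma_k$ is a deterministic policy that is greedy for $Q^{\pi_k}$. Set
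$$a_k=a_{\pi_k}^{\sigma_k}\ge0,\qquad \mathbb A_k=\sum_s d^{\pi_k}(s)a_k(s),\qquad D_k=\sum_s d^{\pi_k}(s)\|\sigma_k(\cdot|s)-\pi_k(\cdot|s)\|_1 .$$
USPI with the greedy policy chooser over all deterministic policies (Metelli et al., 2021, Algorithms 1 and 2) stops if $\mathbb A_k=0$. Otherwise it applies (2) with
$$\alpha_k=\min\left\{1,\frac{(1-\gamma)\mathbb A_k}{\gamma D_k\,\mathrm{sp}(a_k)}\right\},\tag{3}$$
where a zero denominator gives $\alpha_k=1$. *Simplified USPI* (their Corollary 6) replaces $D_k\,\mathrm{sp}(a_k)$ with $\|\sigma_k-\pi_k\|_\infty^2\|Q^{\pi_k}\|_\infty$. Under Assumption 1, $\mathbb A_k=0$ holds exactly when $\pi_k$ is optimal.

**Ties.** A run is *consistent* if $\sigma_{k+1}=\sigma_k$ whenever both targets are greedy for both $\pi_k$ and $\pi_{k+1}$. Returning the first maximizer in a fixed order of the actions, or of the policies, is consistent. So is keeping the previous target while it remains greedy. Remark 2 shows that some condition on ties is necessary.

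## 3. Bound on the Switching of Greedy Targets

For a set $I$ of iterations, let $\omega(I)=\sum_{k\in I}\alpha_k$ be its *weight*. For a nonempty interval $I$, finite or infinite, define the actions in use and the *surplus* by
$$B_s(I)=\{\sigma_k(s):k\in I\},\qquad \kappa(I)=\sum_s\big(|B_s(I)|-1\big).$$
Set $\kappa(\emptyset)=0$. The surplus is zero exactly when the target is constant on $I$.

We will show that, after discarding a bounded weight, an interval splits into at most $n+1$ intervals of smaller surplus. The reason is that all unused actions lose probability by one common factor. The competition among the used actions is then governed by a reward that is polynomial in this factor. While one monomial dominates, we can rescale it to unit size, and some used action acquires a large gap, even if all of them are optimal in the original MDP.

The first lemma is the standard contraction estimate (Scherrer, 2014; Bhandari and Russo, 2021), in the form that we need.

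**Lemma 1.** *Consider an MDP with real rewards and possibly state-dependent action sets. Let (2) hold with targets that satisfy $Q^{\pi_k}(s,\sigma_k(s))\ge\max_aQ^{\pi_k}(s,a)-\xi$ for all $s$. Then $e_k=\|V^*-V^{\pi_k}\|_\infty$ satisfies*
$$e_k\le e_0\exp\Big(-\frac1H\sum_{i<k}\alpha_i\Big)+H^2\xi,\qquad G(s,\sigma_k(s))\le e_k+\xi .$$
*If $\xi=0$, then also $\|a_k\|_\infty\ge e_k/H$.*

**Proof** Let $u(s)=\max_aQ^{\pi_k}(s,a)-V^{\pi_k}(s)\ge0$. Since $Q^{\pi_k}\ge Q^*-\gamma e_k$, we have $u\ge V^*-V^{\pi_k}-\gamma e_k$, which gives the last claim. By (1),
$$V^{\pi_{k+1}}-V^{\pi_k}\ge\alpha_k(I-\gamma P^{\pi_{k+1}})^{-1}(u-\xi)\ge\alpha_k(u-H\xi).$$
Hence $e_{k+1}-H^2\xi\le(1-\alpha_k/H)(e_k-H^2\xi)$, and iterating proves the first claim. The second follows from $Q^*(s,\sigma_k(s))\ge Q^{\pi_k}(s,\sigma_k(s))\ge V^{\pi_k}(s)-\xi$. ■

The next lemma uses two classical devices: reward shaping (Ng et al., 1999), and the rational dependence of values on a parameter, as in Blackwell (1962). Here the parameter measures the probability left on the unused actions.

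**Lemma 2.** *Let $I$ be an interval of a run with first element $k_0$. Put $B_s=B_s(I)$, $b=\sigma_{k_0}$ and $\epsilon_k=\prod_{i=k_0}^{k-1}(1-\alpha_i)$. There is a polynomial $g(z)=\sum_{j=0}^nc_jz^j$, whose coefficients are reward functions, such that:*

1. *$c_j(s,a)=0$ unless $a\in B_s\setminus\{b(s)\}$;*
2. *for all $k\in I$ and all $s$, the functions $Q^{\pi_k}(s,\cdot)$ and $Q^{\pi_k}_{g(\epsilon_k)}(s,\cdot)$ have the same maximizers over $B_s$.*

**Proof** For $z\in[0,1]$, let the policy $\rho_z$ give probability $z\,\pi_{k_0}(a|s)$ to each $a\notin B_s$ and all remaining probability to $b(s)$. Define
$$h_z(s,a)=Q^{\rho_z}(s,a)-Q^{\rho_z}(s,b(s))\quad\text{for }a\in B_s,$$
and $h_z(s,a)=0$ otherwise. Let $g(z)=\det(I-\gamma P^{\rho_z})\,h_z$.

The transition matrix and the reward vector of $\rho_z$ are affine in $z$. By Cramer's rule, $g$ is a polynomial of degree at most $n$, and the first property holds by construction. The determinant is positive, because it equals one at discount zero and does not vanish at any discount below one.

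Fix $k\in I$, and write $\rho=\rho_{\epsilon_k}$ and $h=h_{\epsilon_k}$. By (2), $\pi_k$ and $\rho$ agree on the actions outside $B_s$. Inside $B_s$, the policy $\rho$ plays only $b(s)$, where $h$ vanishes. Therefore
$$a_\rho^{\pi_k}(s)=\sum_{a}\big(\pi_k(a|s)-\rho(a|s)\big)\big(Q^\rho(s,a)-Q^\rho(s,b(s))\big)=\sum_a\pi_k(a|s)h(s,a).$$
Now (1) gives $V^{\pi_k}-V^\rho=V_h^{\pi_k}$. For $a\in B_s$ it follows that
$$Q^{\pi_k}(s,a)=Q^\rho(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V_h^{\pi_k}(s')=Q^\rho(s,b(s))+Q_h^{\pi_k}(s,a).$$
Since $g(\epsilon_k)$ is a positive multiple of $h$, the second property follows. ■

**Lemma 3.** *Suppose that the reward $c$ of an MDP satisfies $\|c\|_\infty=1$, and that $c(s,b(s))=0$ for some deterministic policy $b$ and all $s$. Then some state-action pair has gap at least $1/H$.*

**Proof** Let $W$ be the optimal value function and $\Gamma$ the largest gap. For every pair,
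$$c(s,a)=W(s)-\gamma\sum_{s'}\mathcal P(s'|s,a)W(s')-G(s,a).$$
Taking $a=b(s)$ gives $W=(I-\gamma P^b)^{-1}G(\cdot,b(\cdot))$, so $0\le W\le H\Gamma$. The same identity then gives $-(\gamma H+1)\Gamma\le c\le H\Gamma$. Since $\gamma H+1=H$, we obtain $1\le H\Gamma$. ■

From now on, let $\ell=18H\log(2H)$. Eliminating the action with the largest gap is an idea of Ye (2011) and Hansen et al. (2013). We apply it to auxiliary MDPs that change along the run.

**Theorem 4** (Elimination)**.** *Let $I$ be an interval of a consistent run with $\kappa(I)\ge1$. Then $I$ can be partitioned into at most $n+1$ intervals $K$, each containing an interval $K'$, possibly empty, with*
$$\kappa(K')<\kappa(I)\qquad\text{and}\qquad\omega(K\setminus K')\le\ell .$$

**Proof** We use the notation of Lemma 2. For $z\in[0,1]$, let $j(z)$ be the smallest index that maximizes $\|c_j\|_\infty z^j$, with $0^0=1$. A monomial that strictly exceeds one of lower degree still does so when $z$ increases, so $j(z)$ is nondecreasing. Since $\epsilon_k$ is nonincreasing, the level sets of $k\mapsto j(\epsilon_k)$ partition $I$ into at most $n+1$ intervals. Fix one of them, $K$, with index $j$.

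Suppose first that $c_j=0$. Then $g(\epsilon_k)=0$ on $K$. By Lemma 2, all actions of $B_s$ have the same value $Q^{\pi_k}(s,\cdot)$. One of them is $\sigma_k(s)$, so all are greedy. By consistency the target is constant on $K$, and we take $K'=K$.

Now suppose that $c_j\neq0$, and put $c=c_j/\|c_j\|_\infty$. Note that $\epsilon_k^j>0$ on $K$, because $j(0)=0$.

*One monomial dominates.* Let $\theta=(2H)^{-5}$ and $\ell_0=\log(1/\theta)$. Let $K_1$ consist of those $k\in K$ for which there are $k',k''\in K$ with $\omega([k',k))\ge\ell_0$ and $\omega([k,k''))\ge\ell_0$. This set is an interval, and $\omega(K\setminus K_1)\le2\ell_0+2$ because all steps are at most one.

For $k\in K_1$ we have $\epsilon_k\le\theta\epsilon_{k'}\le\theta$ and $\epsilon_{k''}\le\theta\epsilon_k$. The index $j$ is a maximizer at both $\epsilon_{k'}$ and $\epsilon_{k''}$. Using the former for $i>j$ and the latter for $i<j$ gives
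$$\|c_i\|_\infty\epsilon_k^i\le\theta^{|i-j|}\|c_j\|_\infty\epsilon_k^j .$$
Thus the rescaled reward $\tilde c_k=g(\epsilon_k)/(\|c_j\|_\infty\epsilon_k^j)$ satisfies
$$\|\tilde c_k-c\|_\infty\le\frac{2\theta}{1-\theta}\le3\theta .\tag{P.1}$$

*Reduction to a fixed MDP.* Let $\mathcal M_c$ have the original transitions, action sets $B_s$, and reward $c$. Obtain $\hat\pi_k$ from $\pi_k$ by moving all probability outside $B_s$ to $b(s)$. This map is linear and fixes the targets, so the policies $\hat\pi_k$ satisfy (2) with the same steps and targets. For $k\in K_1$ we have $\|\hat\pi_k-\pi_k\|_\infty\le2\theta$. By (1) and (P.1),
$$\|Q^{\pi_k}_{\tilde c_k}-Q^{\hat\pi_k}_c\|_\infty\le3H\theta+2H^2\theta\le5H^2\theta .$$
By Lemma 2, $\sigma_k(s)$ maximizes $Q^{\pi_k}_{\tilde c_k}(s,\cdot)$ over $B_s$. Hence Lemma 1 applies to $(\hat\pi_k)_{k\in K_1}$ in $\mathcal M_c$, with $\xi=10H^2\theta\le1/(3H^3)$ and initial error at most $2H$.

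*One action is no longer used.* Let $K'$ consist of those $k\in K_1$ with $\omega([\min K_1,k))\ge3H\log(2H)$. For $k\in K'$, the gap of every action $\sigma_k(s)$ in $\mathcal M_c$ is at most
$$\frac{2H}{(2H)^3}+H^2\xi+\xi\le\frac1{4H}+\frac2{3H}<\frac1H .$$
By Lemma 3, some pair $(s,a)$ with $a\in B_s$ has gap at least $1/H$ in $\mathcal M_c$. This pair is used on $I$ but not on $K'$, so $\kappa(K')<\kappa(I)$. Finally, $\omega(K\setminus K')\le(10+3H)\log(2H)+3\le\ell$. ■

**Corollary 5.** *In a consistent run with $\sum_k\alpha_k=\infty$, the target is eventually equal to one optimal policy $\sigma$, and $\pi_k\to\sigma$.*

**Proof** Choose a tail $[k_0,\infty)$ of minimal surplus. If the surplus were positive, the last piece $K$ in Theorem 4 would have infinite weight. Then $K'$ would be a tail of smaller surplus, a contradiction. Optimality follows from Lemma 1, and convergence from (2). ■

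## 4. Convergence Guarantees for USPI

To turn Theorem 4 into an iteration bound, we need two properties of the step (3). Let $\beta=\Delta_d/(2H)$.

**Lemma 6.** *Under Assumption 1, every step of USPI satisfies $\alpha_k\ge\beta$, and at most $2/\beta$ consecutive updates have the same target.*

**Proof** Since $a_k\ge0$, we have $\mathbb A_k\ge\Delta_d\|a_k\|_\infty\ge\Delta_d\,\mathrm{sp}(a_k)$. Thus
$$\alpha_k\ge\min\{1,2\beta/D_k\},\tag{P.2}$$
and $D_k\le2$ gives the first claim.

Suppose that the updates $k_0,\dots,k_1$ share the target $\sigma$, and define $\epsilon_k$ as in Lemma 2. Then $\pi_k-\sigma=\epsilon_k(\pi_{k_0}-\sigma)$, so $D_k\le2\epsilon_k$. We have $\epsilon_{k_1}>0$, since otherwise $\mathbb A_{k_1}=0$. Hence $\alpha_k<1$ for $k_0\le k<k_1$, and (P.2) gives $\epsilon_{k+1}=\epsilon_k-\alpha_k\epsilon_k\le\epsilon_k-\beta$. Therefore $k_1-k_0+1\le1/\beta+1\le2/\beta$. ■

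We count the near-ties at level $\eta>0$ by
$$\kappa_\eta=\big|\{(s,a):G(s,a)<\eta\}\big|-n .$$

**Theorem 7** (Finite Convergence)**.** *Under Assumption 1, every consistent run of USPI stops at an optimal policy. For every $\eta\in(0,H]$, the number $N$ of updates satisfies*
$$N\le\frac{2H^2}{\Delta_d}\left(\log\frac H\eta+40\,(n+1)^{\kappa_\eta}\log(2H)\right).\tag{4}$$
*If $\kappa_\eta=0$, then (4) holds under arbitrary tie-breaking. For consistent runs, the choice $\eta=H$ gives the gap-free bound*
$$N\le\frac{80H^2\log(2H)}{\Delta_d}\,(n+1)^{n(|\mathcal A|-1)} .\tag{5}$$

**Proof** We claim that a finite interval of updates with surplus at most $\kappa$ has at most
$$M_\kappa=\frac{(n+1)^\kappa(2+2\ell)-2\ell}{\beta}$$
elements. For $\kappa=0$ this is Lemma 6, which does not use consistency. For $\kappa\ge1$, apply Theorem 4. A set of weight at most $\ell$ contains at most $\ell/\beta$ updates. By induction, an interval of surplus $\kappa$ has at most $(n+1)(M_{\kappa-1}+\ell/\beta)\le M_\kappa$ elements.

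By Lemmas 1 and 6, $G(s,\sigma_k(s))\le He^{-\beta k/H}$. This is below $\eta$ once $k>(H/\beta)\log(H/\eta)$. Every interval of such iterations has surplus at most $\kappa_\eta$, so
$$N\le1+\frac H\beta\log\frac H\eta+M_{\kappa_\eta}.$$
The inequalities $1\le2\ell/\beta$ and $2+2\ell\le40H\log(2H)$ now give (4). The final policy has $\mathbb A_N=0$ and is therefore optimal. ■

**Remark 1** (Comparison with Metelli et al., 2021)**.** Let $\Delta_J$ be the difference between $J^*$ and the best return of a suboptimal deterministic policy. For a unique optimal policy, the proof of their Theorem 11 gives the iteration count
$$\frac{8\gamma H^3}{\Delta_d^2\Delta_J}+\frac{8\gamma H\Delta_J}{\Delta_d^2\Delta_+^2},$$
where $\Delta_+>0$ is obtained by compactness. By (1), changing an optimal deterministic policy to play $a$ in one state $s$ costs at most $HG(s,a)$. Every positive gap is thus at least $\Delta_J/H$, and (4) with $\eta=\Delta_J/H$ gives
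$$N\le\frac{2H^2}{\Delta_d}\left(\log\frac{H^2}{\Delta_J}+40\,(n+1)^{\kappa^*}\log(2H)\right).$$
Here $\kappa^*$ is the number of optimal state-action pairs minus $n$. Their theorem concerns $\kappa^*=0$. In that case our bound is logarithmic in $1/\Delta_J$, saves a factor $H/\Delta_d$ up to logarithms, and does not involve $\Delta_+$. It remains polynomial for every fixed $\kappa^*$.

**Remark 2** (On Tie-Breaking)**.** Take two absorbing states, $\gamma=0.9$, and uniform $\mu$ and $\pi_0$. The two actions pay $1$ and $0$ in the first state, and both pay $0$ in the second. Suppose that in the second state the target always picks an action of smallest current probability. Then $D_k\ge1/2$ and $\mathbb A_k=\mathrm{sp}(a_k)/2>0$, so $\alpha_k\le1/9$ forever. Thus the theorem is false for arbitrary tie-breaking.

The uniqueness assumption can be removed for the simplified step as well.

**Corollary 8.** *Under Assumption 1, every consistent run of simplified USPI stops at an optimal policy.*

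**Proof** Suppose that the run is infinite. Fix $k_0$ and define $\epsilon_k$ as before. The suboptimal policy $\pi_{k_0}$ gives positive probability to a pair $(s,a)$ of positive gap. For $k\ge k_0$,
$$e_k\ge\pi_k(a|s)G(s,a)\ge\epsilon_k\pi_{k_0}(a|s)G(s,a).$$
Lemma 1 gives $\mathbb A_k\ge\Delta_de_k/H$. Hence, for some $\lambda>0$ independent of $k$,
$$\alpha_k\ge\min\big\{1,\lambda\epsilon_k/\|\sigma_k-\pi_k\|_\infty^2\big\}.\tag{P.3}$$
If $\sum_k\alpha_k<\infty$, choose $k_0$ so that $\epsilon_k\ge1/2$ for all $k\ge k_0$. Then (P.3) bounds the steps away from zero, which is absurd.

So the sum diverges, and by Corollary 5 we can choose $k_0$ from which the target is constant. Then $0<\|\sigma_k-\pi_k\|_\infty\le2\epsilon_k\to0$. By (P.3), some $k\ge k_0$ has $\alpha_k=1$. This gives $\epsilon_{k+1}=0$, a contradiction. ■

## 5. Lower Bound on the Number of Iterations

We now show that the exponential term in Theorem 7 reflects the behavior of the algorithm. As in Fearnley (2010), the instance implements a binary counter. Ours is stored in the action probabilities. Its last bit reverses so often that the policy stays far from its target, which keeps the steps short.

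### 5.1 A Counter Driven by Mixing

Fix $m\ge1$. The counter has $2m+2$ variables, in the order
$$x,\ z_0,\dots,z_m,\ y_{m-1},\dots,y_0 ,$$
and we write $y_m=x$. Each variable $q$ has a polynomial $F_q$ in the earlier variables. For $0\le j<m$, these are
$$F_x=-1,\qquad F_{z_0}=200x^2-1,\qquad F_{z_{j+1}}=200z_j^4-x^2,$$
$$F_{y_j}=x^2-200\,z_j^2\,y_{j+1}^2(1-y_{j+1})^2 .$$
All variables start at $1/2$ and are updated simultaneously by
$$q\leftarrow(1-\alpha_k)q+\alpha_k\mathbf 1\{F_q>0\}.\tag{6}$$
The variable $x$ is a clock, the $z_j$ record delays that double with $j$, and $y_j$ reverses twice as often as $y_{j+1}$. The next lemma is proved in Appendix A.

**Lemma 9.** *Let $\alpha_0,\dots,\alpha_{k-1}$ be rational numbers in $(0,1/(8m)]$. After these $k$ steps, all variables lie in $(0,1)$ and no $F_q$ vanishes. If moreover $x\ge\exp(-2^m)$, then $\min\{y_0,1-y_0\}\ge1/1400$.*

### 5.2 Embedding the Counter in an MDP

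A *program* is a list of signals $f_0,\dots,f_M$ with $f_0=-1$ and $f_1=p_1f_0$. Each $f_v$ with $v\ge2$ has one of two forms, where $1\le i,j<v$:

- $f_v=\lambda f_i+\lambda'f_j$, with $\lambda,\lambda'\in[-1,1]$ multiples of $1/1000$;
- $f_v=p_vf_i$, with a new parameter $p_v\in[0,1]$.

In the second case, $v$ is a *gate* with *input* $f_i$ and *output* $f_v$. The index $1$ is also a gate, with input $f_0$.

**Lemma 10.** *For every program there is an MDP with $\gamma=1/2$ and actions $\{0,1\}$, whose states are the gates and an absorbing sink of reward zero, with the following properties.*

1. *For every policy, with $p_v=\pi(1|v)$, a gate $v$ with input $f_i$ satisfies $Q^\pi(v,1)-Q^\pi(v,0)=\tfrac12 4^{-v}f_i$.*
2. *Each action of gate $v$ leads to a gate $u<v$ with probability at most $2^{u-v}$, and otherwise to the sink.*
3. *All data are rational numbers of $O(M)$ bits, the rewards lie in $[0,1]$, and $\mathcal R(1,0)=1/8$.*

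**Proof** We build the MDP inductively, maintaining for every policy the identity
$$f_v=w_{v0}+\sum_{\text{gates }u\le v}w_{vu}V^\pi(u),\qquad |w_{vu}|\le2^{u+v+1},\qquad w_{vu}\in1000^{-v}\mathbb Z .$$
The coefficients do not depend on $\pi$, and the conditions on them include $u=0$. We start from $w_{00}=-1$. Linear instructions preserve these conditions.

Let $v$ be a gate with input $f_i$, and let $w^+,w^-\ge0$ denote positive and negative parts. Action $1$ pays $\frac124^{-v}w_{i0}^+$ and leads to gate $u$ with probability $4^{-v}w_{iu}^+$. Action $0$ is defined in the same way with $w^-$. These probabilities are at most $2^{u-v}$, so they sum to less than one, and the rest goes to the sink. The rewards are at most $2^{-v-1}$.

The first property follows directly. From $V^\pi(v)=Q^\pi(v,0)+\frac124^{-v}p_vf_i$ we obtain
$$f_v=2\cdot4^vV^\pi(v)-w_{i0}^--\sum_uw_{iu}^-V^\pi(u),$$
which completes the induction. ■

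A gate multiplies a signal by a probability, but the same signal decides how that probability evolves. We separate these two roles by adding a larger signal and subtracting it afterwards.

Call the counter variables $q_1,\dots,q_{2m+2}$, in order, and let $\Phi_i=F_{q_i}/1000$. Then $|\Phi_i|<1$ on the unit cube. Start with the signal $C_0=-f_1=p_1$. Stage $i$ of the program computes signals with the intended values
$$X_i=\Phi_iC_{i-1},\qquad C_i=\Phi_iX_i,\tag{7}$$
and creates a *master gate* with input $X_i$.

To multiply a signal by $\Phi_i$, we treat each monomial separately, multiply by its variables one at a time, and combine the results linearly. To multiply a signal $f$ by $q_l$, where $l<i$, we create a gate with input $X_l+f$ and subtract the output of master gate $l$ from its output. We say that this gate and master gate $l$ are *attached* to $q_l$.

Finally, we add $L=10^7m$ gates with input $X_{2m+2}$, attached to $q_{2m+2}=y_0$. Each $\Phi_i$ has at most four monomials and degree at most six, so the program has length $O(m)$.

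A policy *encodes* a state of the counter if $p_1=x$ and $p_v=q_l$ for every gate $v$ attached to $q_l$.

**Lemma 11.** *Let a policy encode a counter state in which all variables lie in $(0,1)$ and no $F_q$ vanishes. Then the input of every gate attached to $q_l$ has the sign of $F_{q_l}$ and absolute value at most $2x$.*

**Proof** By induction along the program, every multiplication is exact, because $q_l(X_l+f)-q_lX_l=q_lf$. Hence (7) holds. It follows that $0<C_i<|X_i|<C_{i-1}\le x$ and that $X_i$ has the sign of $F_{q_i}$.

A signal $f$ multiplied by $q_l$ in stage $i>l$ equals $C_{i-1}$ or $X_i$ times a product of variables. Therefore $|f|\le C_{i-1}\le C_l<|X_l|$. So $X_l+f$ has the sign of $X_l$ and absolute value at most $2x$. ■

### 5.3 The Iteration Count

**Theorem 12** (Exponential Lower Bound)**.** *For every $m\ge1$ there is an MDP with $n=\Theta(m)$ states, two actions, $\gamma=1/2$, uniform $\mu$, and rational data of $O(m)$ bits each, such that:*

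1. *exactly one state-action pair is suboptimal, and its gap is $1/8$;*
2. *from the uniform policy, under any tie-breaking, USPI makes more than $2^m$ updates;*
3. *under the same conditions, simplified USPI makes more than $\exp(2^m)-2$ updates.*

**Proof** Apply Lemma 10 to the program above. If $p_1=0$, all signals other than $f_0$ vanish. Such a policy plays the better action at gate $1$, where the difference is $1/8$, and its two action values agree at every other state. It therefore satisfies the Bellman optimality equation, which proves the first claim.

Suppose that $\pi_k$ is rational and encodes the counter after $k$ rational steps in $(0,1/(8m)]$, and that $x\ge\exp(-2^m)$. This holds for $k=0$. By Lemmas 9–11, the unique greedy action is $0$ at gate $1$, and it is $\mathbf 1\{F_q>0\}$ at each gate attached to $q$. So the update (2) coincides with (6), and $\pi_{k+1}$ again encodes the counter. It remains to bound the step.

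We have $a_k(1)=x/8$, while $a_k(v)\le4^{-v}x$ at the gates $v\ge2$ and $a_k=0$ at the sink. Thus
$$\mathrm{sp}(a_k)\ge x/8,\qquad\sum_sa_k(s)\le x/4 .$$
By Lemma 10, every gate $u$ satisfies
$$\frac1{2n}\le d^{\pi_k}(u)\le\frac1{2n}+\frac12\sum_{\text{gates }v>u}2^{u-v}d^{\pi_k}(v).$$
Downward induction gives $d^{\pi_k}(u)\le1/n$. Hence $0<\mathbb A_k\le x/(4n)$, and the algorithm does not stop.

By Lemma 9, the policy is at $L_1$-distance at least $1/700$ from its target in each of the last $L$ gates. So $D_k\ge L/(1400n)$, and (3) gives
$$\alpha_k\le\frac{x/(4n)}{\frac{L}{1400n}\cdot\frac x8}=\frac{2800}{L}\le\frac1{8m}.$$
The step is also rational, so the induction continues as long as $x\ge\exp(-2^m)$. Each step increases $-\log x$ by at most $1/4$. Since $\log2+2^m/4\le2^m$, the condition holds for all $k\le2^m$. This proves the second claim.

For simplified USPI, we use $\|\sigma_k-\pi_k\|_\infty\ge1/700$, $\|Q^{\pi_k}\|_\infty\ge1/8$ and $n\ge L$. They give $\alpha_k\le2\cdot700^2x/n\le x/(8m)$, so the same induction applies. Now $1/x$ starts at $2$ and increases by at most one per step. The condition on $x$ therefore holds for all $k\le\exp(2^m)-2$. ■

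**Remark 3** (On the Role of Uniqueness)**.** In this instance $H=2$, we can take $\Delta_d=1/(2n)$, and $\Delta_J\ge1/(8n)$. So no bound polynomial in $n$, $H$, $1/\Delta_d$, $1/\Delta_J$ and the input length holds once ties are allowed. Every target along the run is optimal, and PI would finish in one update.

Uniqueness does not make a polynomial *gap-free* bound possible either.

**Corollary 13.** *For every $m\ge1$, USPI makes more than $2^m$ updates on some MDP with $\Theta(m)$ states, two actions, $\gamma=1/2$, uniform $\mu$ and a unique optimal policy. In particular, it is not strongly polynomial at a fixed discount factor.*

**Proof** In the MDP of Theorem 12, add a small $\varepsilon>0$ to the reward of action $0$ in every state. The policy that always plays $0$ was optimal, and it alone collects the full bonus. It is therefore the unique optimal policy.

Compare the new run with the unperturbed run that selects action $0$ at the sink. That action is now strictly greedy there. For $k\le2^m$, the unperturbed run has strict comparisons at all gates, positive $\mathbb A_k$, and a positive denominator in (3). By induction on $k$, the new iterates converge to the old ones as $\varepsilon\to0$. So for small $\varepsilon$ we still have $\mathbb A_k>0$ for all $k\le2^m$. ■

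## 6. Discussion and Conclusions

The endless switching among optimal targets that motivated the uniqueness assumption of Metelli et al. (2021) cannot occur when ties are broken consistently. Under the visitation assumption alone, USPI stops within a number of iterations that does not depend on any gap. The switching can nevertheless last exponentially long. For two actions, $\gamma=1/2$ and uniform $\mu$, Theorems 7 and 12 place the worst case between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. This concerns exact termination only: by Lemmas 1 and 6, USPI always satisfies $J^*-J^{\pi_k}\le H\exp(-k\Delta_d/(2H^2))$.

We have not closed the logarithmic gap in the exponent, nor determined the right dependence on the number of actions. Our argument also needs exact action values and a mixing coefficient shared by all states. It does not cover the sample-based algorithms or the per-state and per-state-action variants of Safe Policy Iteration.

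## Appendix A. Proof of Lemma 9

All variables are rational and lie in $[x,1-x]\subset(0,1)$. Since $200$ is not the square of a rational number, no $F_q$ vanishes.

For the remaining claim, extend the given steps to an infinite sequence by steps equal to $1/(8m)$. We say that a variable *rises* at an iteration if its polynomial is positive, and *falls* otherwise. The *time* of an iteration is $t=-\log x$. It starts at $\log2$, tends to infinity, and increases by at most $\delta=1/(4m)$ per step. Put $\nu=200^{-1/2}$.

*The delays.* We show by induction that $z_j$ rises before some iteration $k_j$ and falls from $k_j$ on. It then follows that $z_j=1-x$ up to iteration $k_j$, and that from $k_j$ on the ratio $\nu x/z_j$ equals a constant $\theta_j=e^{-\tau_j}$.

The variable $z_0$ rises exactly when $x>\nu$. At iteration $k_0$ we have $x\in[e^{-\delta}\nu,\nu)$, so
$$\frac{e^{-1/4}}{200}\le\theta_0\le\frac1{185}.$$

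The variable $z_{j+1}$ rises exactly when $z_j^2>\nu x$. This holds up to iteration $k_j$, because there $z_j\ge1/2$. From $k_j$ on, it is equivalent to $\nu x>\theta_j^2$. So $k_{j+1}>k_j$ exists, and at that iteration $\nu x\in[e^{-\delta}\theta_j^2,\theta_j^2)$. Since $\theta_j\le\nu$ by induction, we also have $x\le\theta_j$ there. From $\theta_{j+1}=\nu x/(1-x)$ we obtain
$$|\tau_{j+1}-2\tau_j|\le\delta+2\theta_j,\qquad\theta_{j+1}\le2\theta_j^2\le\theta_j/2 .\tag{P.4}$$
Consequently $\sum_j\theta_j\le2/185$, every $\tau_j$ is at least $5$, and $\tau_m>2^m$.

*The rule for the bits.* At every iteration and for every $j<m$,
$$y_j\text{ rises}\iff y_{j+1}(1-y_{j+1})<\theta_j .\tag{P.5}$$
Indeed, $F_{y_j}>0$ is the same condition with $\nu x/z_j$ in place of $\theta_j$, and the two thresholds agree from $k_j$ on. Before $k_j$ both conditions fail, because
$$y_{j+1}(1-y_{j+1})\ge x(1-x)>\frac{\nu x}{1-x}=\frac{\nu x}{z_j}\ge\theta_j .$$

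*Phases.* For a given bit, let $T_0=0$, and let $T_1<T_2<\cdots$ be the times of the iterations at which it changes direction. Its *phase* $i$ is $[T_i,T_{i+1})$. Every bit starts by falling. During phase $i$, its distance from the endpoint of $[0,1]$ that it is approaching is
$$u=u_ie^{-(t-T_i)},\qquad\text{where}\quad u_0=1,\quad u_{i+1}=1-u_ie^{-(T_{i+1}-T_i)}.\tag{P.6}$$

To avoid an unfinished last phase, we modify $y_m$ so that it reverses as soon as its current phase has lasted at least $\tau_m$. The other bits follow (P.5). This changes nothing at times $t\le2^m<\tau_m$, which are the only ones in the lemma.

We claim that $y_j$ has infinitely many phases, each of length within $E_j$ of $\tau_j$, where
$$E_j=\delta+\sum_{i=j}^{m-1}(2\delta+12\theta_i)\le\frac34+\frac{24}{185}<1 .$$
This is clear for $j=m$. Assume it for $j+1$, write $\theta=\theta_j$ and $\tau=\tau_j$, and let $T_i$ and $u_i$ refer to $y_{j+1}$. By (P.4),
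$$|T_{i+1}-T_i-2\tau|\le E_{j+1}+\delta+2\theta<1 .\tag{P.7}$$
Hence $1-u_i\le e^{1-2\tau}<\theta$ for all $i$.

Let $\zeta\in(\theta,2\theta)$ be the smaller solution of $\zeta(1-\zeta)=\theta$. By (P.5), during phase $i$ of $y_{j+1}$ the bit $y_j$ falls exactly when $\zeta\le u\le1-\zeta$, that is, when
$$\log\frac{u_i}{1-\zeta}\le t-T_i\le\log\frac{u_i}{\zeta}.$$
The left endpoint lies in $(0,4\theta]$. The right endpoint equals $\tau+\log u_i+\log(1-\zeta)$ and lies in $[\tau-6\theta,\tau]$. The phase itself lasts more than $2\tau-1>\tau+\delta$.

So exactly two phases of $y_j$ begin during phase $i$ of $y_{j+1}$. A falling phase begins at a time in $[T_i,T_i+4\theta+\delta]$, which for $i=0$ is the conventional time $0$. A rising phase begins at a time in $[T_i+\tau-6\theta,T_i+\tau+\delta]$.

The falling phase therefore has length within $10\theta+\delta$ of $\tau$. The rising phase has length within $10\theta+\delta$ of $T_{i+1}-T_i-\tau$. By (P.7), both lengths are within $E_{j+1}+2\delta+12\theta=E_j$ of $\tau$. This proves the claim.

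*The last bit.* The phases of $y_0$ have lengths between $4$ and $\tau_0+1$. By (P.6), all its $u_i$ are at least $1/2$. Its distance from the endpoint that it is approaching is thus always at least
$$\tfrac12e^{-\tau_0-1}\ge\frac{e^{-5/4}}{400}\ge\frac1{1400}.$$
Its distance from the other endpoint increases during a phase, starting from $1/2$ or from the value reached at the end of the previous phase. It obeys the same bound. ■
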